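\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\rr}{\mathbb R}
\newcommand{\qq}{\mathbb Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Fan}{\mathcal F}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\title{Bounding the Reachable Values Set of Planar Piecewise Linear Systems: When Piecewise Quadratic Lyapunov Functions Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Piecewise quadratic Lyapunov functions prove the boundedness of more systems when the partition is refined. We determine how far this goes for discrete-time systems in the plane that are linear on finitely many cones and whose initial set is a neighbourhood of the origin. No continuity, invertibility or stability margin is assumed. If no mode expands area, every bounded inductive invariant that is semialgebraic, or definable in any o-minimal structure, can be replaced by a piecewise quadratic Lyapunov function with a semidefinite certificate, at an arbitrarily small loss in the norm bound. For arbitrary modes, the only obstruction to this replacement is recurrence along a Klein--Lie W-curve other than a centred conic. For modes with algebraic entries, semialgebraic and o-minimal invariants prove the boundedness of the same systems if and only if the real and complex conjugate cases of the four exponentials conjecture hold.
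\end{abstract}

\section{Introduction}
To bound the variables of a numerical loop, it is enough to exhibit a bounded set that contains the initial values and is mapped into itself by the loop body. An analyser searches for such invariants in a restricted family, so one wants to know what the restriction costs. For a linear loop, ellipsoids are enough: a matrix with bounded powers has a quadratic Lyapunov function.

For loops with affine tests and assignments, Adj\'e~\cite{adje}, following~\cite{ag}, uses piecewise quadratic Lyapunov (PQL) functions. They need only decrease weakly, they may be discontinuous, and their cells mix strict and weak inequalities. The semidefinite program that computes them can be infeasible, and~\cite{adje} suggests repartitioning as a remedy. We ask what this remedy can achieve at best. \emph{If boundedness has a proof by an invariant of any reasonable shape, does it have a proof by a PQL function on some finer partition?} By reasonable we mean \emph{tame}, that is, definable in an o-minimal structure. This covers finite unions of polyhedra, polynomial templates of every degree, and templates built with real exponentials and logarithms.

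The question is easy when there is a margin. If a piecewise linear map $f$ is uniformly exponentially stable, then $\sum_{k<T}\|f^k(x)\|_2^2$ is a PQL function for large $T$; see~\cite{gglw} for converse theorems of this kind. The difficulty lies in the bounded systems that do not contract, which are the ones that weak decrease brings within reach.

Piecewise quadratic functions come from stability analysis~\cite{jr,mfm}. Copositivity~\cite{itv} and subdivision~\cite{adhs} help to certify a candidate function, but do not say whether one exists. Under arbitrary switching, stable systems may need arbitrarily many pieces or arbitrarily high degree~\cite{aj,mcs}; these results concern families of systems, whereas we fix a system and allow any number of cells. Two works are closer to ours. Almagor, Chistikov, Ouaknine and Worrell~\cite{acow} study o-minimal invariants, for loops with a single linear mode. Lagarias and Rains~\cite{lr} find piecewise conic invariant curves for special parameters in a family of two-mode area-preserving maps. We know of no earlier completeness theorem for PQL functions without a margin.

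We work with planar systems that are linear on finitely many cones, with the origin interior to the initial set. The first contribution is a normal form: every tame homogeneous Lyapunov function is a limit of Lyapunov functions whose level curves consist of segments and of arcs of orbits of linear flows (Th.~\ref{normal}).

The main contribution is the resulting answer for these systems. It is yes when every mode has determinant of modulus at most $1$, in particular when every mode has bounded powers (Th.~\ref{area}). In general, it depends on the exponents of the curves along which the system is recurrent (Th.~\ref{class}). Two nonzero rational modes can force any prescribed degree, or defeat all degrees (Section~\ref{examples}). For algebraic modes, the completeness of semialgebraic invariants is equivalent to a case of the four exponentials conjecture (Th.~\ref{four}).

Several tools are borrowed. Centro-affine curvature and the W-curves of Klein and Lie~\cite{kl} are classical. We split points into one-sided germs as for interval exchanges~\cite{keane}, and we examine the set where a Lyapunov inequality is tight as in ergodic optimization~\cite{jenk}. The passage from decrease in several steps to decrease in one step is in the spirit of~\cite{ap,gglw}.

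\subsubsection*{Notations}
Numbers. $\lfloor t\rfloor$ and $\{t\}$ are the integer and fractional parts of $t$. \emph{Independent} numbers are linearly independent over $\qq$.

Cones. A \emph{ray} is a set $\{tu\mid t>0\}$ with $u\in\rr^2\setminus\{0\}$. A \emph{sector} is an open convex cone of angle less than $\pi$. A \emph{fan} is a finite partition of $\rr^2\setminus\{0\}$ into rays and sectors.

Functions. $f^k$ is the $k$-th iterate of $f$. A \emph{gauge} is a function $V:\rr^2\to\rr$ such that $V(tx)=tV(x)$ for $t\geq0$ and $V(x)/\|x\|_2$ lies between two positive constants. It need not be convex or continuous.

\section{Planar piecewise linear discrete-time systems}
\begin{definition}[Planar piecewise linear system]
A planar PWL system consists of:
\begin{itemize}
\item a polytope $X^0\subseteq\rr^2$ of initial conditions, with $0$ in its interior;
\item a finite partition of $\rr^2$ into cells $X^i$, $i\geq1$, each given by finitely many strict or weak homogeneous linear inequalities;
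\item real $2\times2$ matrices $A^i$, called modes.
\end{itemize}
Its map is $f(x)=A^ix$ for $x\in X^i$. A trajectory is a sequence $(f^k(x))_{k\geq0}$ with $x\in\rr^2$.
\end{definition}
An \emph{invariant} is a set $S$ with $X^0\subseteq S$ and $f(S)\subseteq S$. It contains the reachable values set $\bigcup_kf^k(X^0)$. A \emph{Lyapunov function} is a function $L:\rr^2\to\rr$ that is bounded on bounded sets, tends to $+\infty$ at infinity and satisfies $L\circ f\leq L$. Its high sublevel sets are bounded invariants.

A set or function is \emph{tame} if it is definable, with real parameters, in some o-minimal expansion of the real field. Semialgebraic sets are definable in each such structure, and restricted analytic functions generate one. Within one structure, definability is preserved by first-order constructions such as infima, derivatives and composition with $f$. We use the monotonicity theorem~\cite[Ch.~3 and 7]{vdd}: \emph{after removing finitely many points, a definable function of one variable is $C^3$, and constant or strictly monotone, on each remaining interval.} In particular, two definable gauges compare in a constant way ($<$, $=$ or $>$) on each sector of some fan.

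\begin{lemma}
\label{gauge}
Let $S$ be a bounded invariant and $R=\sup_{x\in S}\|x\|_2$. Then $V(x)=\inf\{t>0\mid x\in tS\}$ is a Lyapunov gauge with $\|x\|_2\leq RV(x)$, and $V\leq1$ on $X^0$. It is tame (resp. semialgebraic) if $S$ is.
\end{lemma}
\begin{proof}
The bounds hold because $S$ contains $X^0$ and lies in the disc of radius $R$. If $x\in tS$, then $f(x)\in tS$ by homogeneity. The formula for $V$ is first-order.
\end{proof}

\section{Piecewise quadratic Lyapunov functions}
A \emph{repartition} is a finite partition of $\rr^2$ into convex polyhedra $Y^i$, not necessarily cones, each contained in a cell of the system. Strict and weak inequalities are allowed. We write $A^i$ again for the mode on $Y^i$, and we set $Y^{ij}=\{x\in Y^i\mid A^ix\in Y^j\}$ and $Y^{i0}=Y^i\cap X^0$. A function is \emph{piecewise polynomial} if it is a polynomial on each cell of some repartition.

A quadratic function is \emph{certified} on a nonempty polyhedron if it is a sum of squares of affine functions and of products of two affine functions that are nonnegative on the polyhedron.

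\begin{definition}[PQL functions, after~\cite{adje}]
\label{pql}
Let $L$ equal $L^i(x)=x^\intercal P^ix+2x^\intercal q^i$ on each cell $Y^i$ of a repartition. It is a PQL function with bound $\beta\geq0$ if, for some $\alpha\geq0$, the functions
\[
L^i(x)-\alpha-\|x\|_2^2+\beta,\qquad L^i(x)-L^j(A^ix),\qquad \alpha-L^i(x)
\]
are nonnegative on $Y^i$, $Y^{ij}$ and $Y^{i0}$ respectively. It is computable if they are certified on those of these polyhedra that are nonempty.
\end{definition}
By Farkas' lemma, computable PQL functions correspond exactly to the feasible points of the semidefinite program (PSD) of~\cite{adje}. As in that program, we impose decrease on all nonempty $Y^{ij}$, reachable or not. The set $\{L\leq\alpha\}$ is then a semialgebraic invariant on which $\|x\|_2^2\leq\beta$.

\subsection{Computational issues}
For homogeneous functions in the plane, certificates cost nothing.
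\begin{proposition}
\label{sdp}
Let $V\geq\|\cdot\|_2$ be a Lyapunov gauge whose square is a quadratic form on each sector of a fan. If $V^2\leq\beta$ on $X^0$, then $V^2$ is a computable PQL function with bound $\beta$ on some repartition.
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

\subsection{An obstruction to repartitioning}
\begin{definition}[Recurrent W-curves]
A W-curve is a curve $\gamma(s)=e^{sM}v$, where the generator $M$ is a real invertible $2\times2$ matrix and $v$, $Mv$ are linearly independent. Its exponent is the ratio $r=\lambda_1/\lambda_2$ of the eigenvalues of $M$, defined up to inversion. It is recurrent if some trajectory of $f$ contains a nonempty set that has no isolated point and lies on a compact arc $\gamma([s_0,s_1])$.
\end{definition}
The exponent $-1$, that is $\tr M=0$, gives the ellipses and hyperbolas centred at $0$. In suitable coordinates, $r=1$ gives $x_2=x_1\log x_1$, the other real exponents give $x_1=x_2^r$, and nonreal exponents give logarithmic spirals.

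\begin{proposition}
\label{obstruction}
Suppose that a planar PWL system has a recurrent W-curve of exponent $r$.
\begin{enumerate}
\item If it has a piecewise polynomial Lyapunov function of degree at most $n$, then $r=-p/q$ with integers $p,q\geq1$ and $p+q\leq n$.
\item If it has a bounded semialgebraic invariant, then $r\in\qq\setminus\{1\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

\begin{example}[Every W-curve occurs]
\label{rotation}
Let $\gamma(s)=e^{sM}v$ be a W-curve. Its direction turns strictly monotonically. Take independent $\tau_1,\tau_2>0$ such that $\gamma([0,\tau])$, with $\tau=\tau_1+\tau_2$, spans an angle less than $\pi$. Use the mode $e^{\tau_1M}$ on the rays through $\gamma([0,\tau_2))$, the mode $e^{-\tau_2M}$ on the rays through $\gamma([\tau_2,\tau))$, and the zero mode elsewhere. Then
\[
f(t\gamma(s))=t\,\gamma\big((s+\tau_1)\bmod\tau\big)\qquad(t\geq0,\ 0\leq s<\tau).
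\]
This is an irrational rotation, so $\gamma$ is recurrent. For large $R$, the set $X^0\cup\{t\gamma(s)\mid 0\leq t\leq R,\ 0\leq s<\tau\}$ is a bounded tame invariant. The construction is a planar analogue of Boshernitzan's piecewise linear circle maps~\cite{bosh}.
\end{example}

\section{Level curves of a tame Lyapunov gauge}
\label{level}
In this section, $V$ is a Lyapunov gauge, definable in a fixed o-minimal structure.

\subsection{Types}
Consider a sector on which $V$ is $C^3$. We parametrize the curve $V=1$ by $\gamma(t)=u(t)/V(u(t))$, where $u(t)$ runs affinely along a segment across the sector. The vectors $\gamma$ and $\gamma'$ form a basis, so $\gamma''=a\gamma'-b\gamma$ with definable $C^1$ functions $a$ and $b$.

If $b$ vanishes identically, the curve is straight and $V$ is linear. We then say that $V$ has \emph{flat} type. If $b$ does not vanish, the centro-affine parameter $s$, given by $ds=\pm\sqrt{|b|}\,dt$, turns the equation into
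\begin{equation}
\label{ode}
\ddot\gamma=\kappa\dot\gamma-\varepsilon\gamma,\qquad \varepsilon=\operatorname{sign}b,\qquad \kappa=\pm\frac{a-b'/(2b)}{\sqrt{|b|}}.
\end{equation}
The \emph{type} of $V$ on a ray is then the pair $(\varepsilon,|\kappa|)$. The condition $|\varepsilon|=1$ determines $s$ up to $s\mapsto\pm s+c$, and reversing $s$ changes the sign of $\kappa$. An invertible linear map preserves Eq.~\eqref{ode}, so it preserves the type and $|ds|$.

When the type is constant and not flat, we orient $s$ so that $\kappa\geq0$. Then $\gamma(s)=e^{sM}v$ with $\tr M=\kappa$ and $\det M=\varepsilon$. Thus the curve lies on a W-curve, whose exponent depends only on the type.

By the monotonicity theorem, there is a fan $\Fan_0$ on each sector of which $f$ is given by one mode, $V$ is $C^3$, and the type is defined and is a constant or an injective function of the ray. We refine $\Fan_0$ into a fan $\Fan_1$ whose rays include:
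\begin{itemize}
\item the preimages of the rays of $\Fan_0$ under the invertible modes;
\item the rays in the kernels and in the ranges of the modes of rank one.
\end{itemize}
After adding further rays, we have $V\circ f<V$ throughout, or $V\circ f=V$ throughout, each sector of $\Fan_1$. Note that $V\circ f$ is continuous on these sectors.

A sector of $\Fan_1$ is \emph{tight} if its mode is invertible and $V\circ f=V$ on it. Then $f$ maps its level curve into the level curve of a sector of $\Fan_0$, and therefore
\begin{equation}
\label{tight}
\text{on a tight sector, $f$ preserves the type and, if the type is not flat, $|ds|$.}
\end{equation}

\subsection{Germs and neutral sets}
Each ray $\rho$ is the \emph{base} of three \emph{germs}: $\rho$ itself and its two sides $\rho^+$ and $\rho^-$. A property holds \emph{at} $\rho$ if it holds on $\rho$. It holds \emph{at} $\rho^\pm$ if it holds on some sector adjacent to $\rho$ on that side. For a finite union $C$ of rays and sectors, let $[C]$ be the set of germs at which $x\in C$ holds.

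The sets $[C]$ are the basis of a Hausdorff topology on germs. It is compact, because neighbourhoods of $\rho^-,\rho,\rho^+$ together cover a sector around $\rho$, and the circle is compact. We add an isolated point $0$. The map $f$ acts continuously on this space. An invertible mode sends one-sided germs to one-sided germs; every other image is a ray or $0$.

A germ is \emph{special} if its base is a ray of $\Fan_1$. There are finitely many special germs. A germ with a singular mode is sent to a special germ or to $0$.

A bounded definable function that is constant on rays has a limit along every germ, and this limit depends continuously on the germ. We define
\[
\chi_k(\xi)=\lim_{x\to\xi}\frac{V(f^k(x))}{V(x)}\in[0,1],\qquad\chi_k(0)=0,\qquad\chi=\chi_1.
\]
Then $\chi_k(\xi)=\prod_{j<k}\chi(f^j\xi)$. A nonspecial germ with an invertible mode and with $\chi=1$ lies in a tight sector.

\begin{definition}[Neutral sets]
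A neutral set is a set of germs on which $\chi=1$ and which is minimal among the nonempty closed sets mapped into themselves by $f$.
\end{definition}
Every orbit in a neutral set is dense in it. A finite neutral set is a periodic orbit, and an infinite one contains no periodic orbit.

\begin{lemma}
\label{omega}
For each germ $\xi$, either $\chi_k(\xi)\to0$, or the $\omega$-limit set of $\xi$ contains a neutral set.
\end{lemma}
\begin{proof}
If the product has a positive limit, then $\chi(f^j\xi)\to1$, so $\chi=1$ on the $\omega$-limit set. This set is nonempty, compact and forward invariant. It contains a minimal one by Zorn's lemma.
\end{proof}

\begin{proposition}[Infinite neutral sets]
\label{infinite}
Every infinite neutral set meets $[C]$ for a sector $C$ of $\Fan_0$ of constant type, such that either this type is flat, or the W-curve of $C$, with generator $M$ of trace $\kappa\geq0$, has the following properties:
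\begin{enumerate}
\item it is recurrent;
\item if $\kappa=0$, some nonempty product of modes has determinant $\pm1$;
\item if $\kappa>0$, there are independent reals $\tau_1>0$ and $\tau_2$ such that $e^{\tau_1M}$ and $e^{\tau_2M}$ are products of modes.
\end{enumerate}
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

A nonflat type is \emph{essential} if it is the constant type of a sector of $\Fan_0$ with these three properties. Let $G$ be the union of all sectors of $\Fan_0$ whose type is constant and is flat or essential. Thus $[G]$ meets every infinite neutral set.

\begin{proposition}[Finite neutral sets]
\label{finite}
Let $\xi$ belong to a neutral set with $p$ elements. If $\xi$ is a ray, then $f^p$ is the identity on it. Otherwise there are linear coordinates in which $\xi$ is the upper side of the positive $x_1$-axis, $V(x)/x_1\to1$ along $\xi$, and $f^p(x)$ is given at $\xi$ by one of
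\[
\text{(a) }(x_1,\mu x_2),\ 0<\mu\leq1;\qquad
\text{(b) }(x_1-x_2,x_2);\qquad
\text{(c) }(x_1,\mu x_2),\ \mu>1.
\]
Only finitely many neutral sets of kind (c) are disjoint from $[G]$.
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

\section{Normal form and completeness}
\subsection{Normal form}
We now remove from $V$ all the curvature that is not essential.

\begin{theorem}[Normal form]
\label{normal}
Let $V$ be a tame Lyapunov gauge of a planar PWL system and let $0<\delta<1/2$. There is a Lyapunov gauge $V^*$ with
\[
(1-2\delta)V\leq V^*\leq(1+\delta)V
\]
whose type, on each sector of some fan, is constant and is flat or essential for $V$.
\end{theorem}
\begin{proof}
Call a nonnegative definable function, positively homogeneous of degree one, \emph{admissible} if on each sector of some fan it is linear or has a constant essential type. Admissible functions are stable under finite minima and maxima and under gluing along a fan. They are also stable under composition with $f$: an invertible mode preserves types, and a singular mode produces linear pieces. Since $V/\|\cdot\|_\infty$ has one-sided limits at every ray, $V$ is approximated to any relative accuracy by piecewise linear gauges.

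We build an admissible gauge close to $V$ that decreases weakly within a bounded number of steps, and then convert it into a Lyapunov gauge.

\smallskip
(1) \emph{Repelling germs.} Choose one germ in each neutral set of kind (c) disjoint from $[G]$, and call these germs $\xi_1,\dots,\xi_n$. Fix $\xi_\nu$ and the coordinates of Prop.~\ref{finite}. Write $V(x)=x_1v(\sigma)$ with $\sigma=x_2/x_1$. For small $\sigma>0$ we have $v(\mu\sigma)\leq v(\sigma)$, so $v(\sigma)\leq\lim_k v(\mu^{-k}\sigma)=1$. As $\xi_\nu\notin[G]$, the function $v$ is not constant near $0$. Hence it is strictly decreasing there.

Consider the following finite list of functions at $\xi_\nu$:
\begin{itemize}
\item the linear form $x_1$;
\item the function $V\circ B^{-1}$, for each special germ $\eta\in[G]$ whose orbit first reaches $\xi_\nu$ at a time $j$ with $\chi_j(\eta)=1$. Here $B$ is the product of the $j$ modes used, which is invertible because $\xi_\nu$ is one-sided.
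\end{itemize}
Each of them is at least $V$ at $\xi_\nu$, and its ratio to $V$ tends to $1$. Each has constant flat or essential type, whereas $\xi_\nu\notin[G]$. So each is strictly larger than $V$ at $\xi_\nu$.

By o-minimality, one of them, $W_\nu$, is the least at $\xi_\nu$. The function $W_\nu(1,\sigma)$ is at most $1$ and tends to $1$ as $\sigma\to0^+$. By the monotonicity theorem, it is nonincreasing near $0$. Hence
\begin{equation}
\label{self}
W_\nu\circ f^p\leq W_\nu\quad\text{at }\xi_\nu.
\end{equation}
Choose small sectors $U_\nu$ with $\xi_\nu\in[U_\nu]$, disjoint from each other and from $G$. We take them so small that $V\leq W_\nu\leq(1+\delta)V$ on $U_\nu$, and that
\begin{equation}
\label{strict}
\lim_{x\to\zeta}\frac{W_\nu(x)}{V(x)}>1\quad\text{and}\quad\chi_p(\zeta)<1\qquad\text{for all }\zeta\in[U_\nu]\setminus\{\xi_\nu\}.
\end{equation}
The last inequality comes from $v(\mu\sigma)<v(\sigma)$.

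\smallskip
(2) \emph{A first candidate.} Let $W$ equal $V$ on $G$ and $W_\nu$ on $U_\nu$. Elsewhere, let it equal a piecewise linear gauge between $(1+\delta/2)V$ and $(1+\delta)V$. Then $W$ is admissible and $V\leq W\leq(1+\delta)V$. The continuous function $w(\xi)=\lim_{x\to\xi}W(x)/V(x)$ equals $1$ exactly on $[G]\cup\{\xi_1,\dots,\xi_n\}$.

\smallskip
(3) \emph{Patches.} A \emph{patch} consists of a ray or sector $D$, a linear form $H\geq(1-\delta)V$ on $D$, and an integer $p\geq1$, such that
\begin{equation}
\label{patch}
x\in D\text{ and }H(x)<W(x)\quad\Longrightarrow\quad f^p(x)\in D\text{ and }H(f^p(x))\leq H(x).
\end{equation}
It \emph{covers} the open set of germs $[\{x\in D\mid H(x)\leq V(x)\}]$.

Every germ $\xi$ of a finite neutral set not of kind (c) is covered by a patch. If $\xi$ is a ray, take $D=\xi$ and $H=V$ on $D$. In cases (a) and (b), take $D=\{0<x_2<\sigma_0x_1\}$ with $\sigma_0<1$ so small that the formula for $f^p$ holds on $D$ and $(1-\delta)V\leq(1-\delta/2)x_1\leq V$ on $D$. In case (a), take $H=(1-\delta/2)x_1$. In case (b), take
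\[
H=(1-\delta/2)x_1+Kx_2,
\]
with $K>0$ so large that $H\geq W$ on $D\cap\{x_2\geq\sigma_0x_1/2\}$. The map $f^p$ sends the rest of $D$ into $D$ and decreases $H$, and we still have $H\leq V$ at $\xi$.

\smallskip
(4) \emph{Descent at every germ.} We claim that for each germ $\xi$ there is $k\geq1$ such that one of the following holds at $\xi$:
\begin{equation}
\label{descent}
W(f^k(x))\leq W(x),\qquad\text{or, for some patch,}\quad f^k(x)\in D\text{ and }H(f^k(x))\leq W(x).
\end{equation}
This is clear if $\chi_k(\xi)\to0$. It also holds if some $f^k\xi$ with $k\geq1$ lies in $[G]$ or is covered by a patch, because $V(f^k(x))\leq V(x)\leq W(x)$.

Suppose that neither happens. By Lemma~\ref{omega}, the $\omega$-limit set of $\xi$ contains a neutral set. This set avoids $[G]$ and all covered germs, since these form open sets. By Prop.~\ref{infinite} and Step~(3), it is the orbit of some $\xi_\nu$. Now
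\[
\lim_{x\to\xi}\frac{W(f^k(x))}{W(x)}=\chi_k(\xi)\,\frac{w(f^k\xi)}{w(\xi)},\qquad\liminf_{k\to\infty}w(f^k\xi)=w(\xi_\nu)=1.
\]
If $w(\xi)>1$, or if $\chi_j(\xi)<1$ for some $j$, the first limit is below $1$ for a suitable $k$, and~\eqref{descent} follows. If $\xi$ is one of $\xi_1,\dots,\xi_n$, we use Eq.~\eqref{self}.

There remains the case where $\xi\in[G]$ and $\chi=1$ along its orbit. This orbit enters $[U_\nu]$, and by Eq.~\eqref{strict} it can do so only at $\xi_\nu$. So the modes used up to that time are invertible. If $\xi$ were not special, it would lie in a tight sector, and~\eqref{tight} would give $f\xi\in[G]$, which we have excluded. Thus $\xi$ is one of the germs $\eta$ of Step~(1). The inequality $W_\nu\leq V\circ B^{-1}$ then gives $W(f^j(x))\leq V(x)=W(x)$ at $\xi$. The claim is proved.

\smallskip
(5) \emph{From several steps to one.} By compactness, finitely many integers $k$ and finitely many patches serve in~\eqref{descent} for all $x\neq0$. Let $T$ bound these integers and the periods of these patches. Let $W'(x)$ be the minimum of $W(x)$ and of the values $H(x)$ for those of the patches that contain $x$. Then $(1-\delta)V\leq W'\leq(1+\delta)V$. Moreover, each $x$ has a time $1\leq k\leq T$ with $W'(f^k(x))\leq W'(x)$: use~\eqref{patch} if $W'(x)<W(x)$, and~\eqref{descent} otherwise. Therefore
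\[
V_1=\min_{0\leq k<T}W'\circ f^k
\]
satisfies $V_1\circ f\leq V_1$ and $(1-\delta)V\circ f^T\leq V_1\leq(1+\delta)V$. Choose a piecewise linear gauge $N$ with $(1-2\delta)V\leq N\leq(1-\delta)V$, and set
\[
V^*=\max\big(V_1,\ N,\ N\circ f,\ \dots,\ N\circ f^{T-1}\big).
\]
Since $N\circ f^T\leq V_1$, we have $V^*\circ f\leq V^*$. Finally, $V^*$ is admissible and satisfies the required bounds.
\end{proof}

\subsection{Completeness of PQL functions}
Suppose that a gauge $V^*$ has a constant nonflat type on a sector, with generator $M$ and exponent $r$. If $r=-1$, the form $\det(x,Mx)$ is constant and nonzero on the level curve, so $(V^*)^2$ is a multiple of it. If $r=-p/q\neq\pm1$ with $p,q$ integers, then $M$ has real distinct eigenvalues. Let $\ell_1,\ell_2$ be the corresponding eigencoordinates. Then $\ell_1^q\ell_2^p$ is constant and nonzero on the level curve, so
\begin{equation}
\label{monomial}
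(V^*)^{p+q}=c\,\ell_1^q\ell_2^p,\qquad p+q\neq0.
\end{equation}

\begin{theorem}[Modes that do not expand area]
\label{area}
Suppose that all modes of a planar PWL system satisfy $|\det A^i|\leq1$. Then Problem (PSD) is feasible on some repartition if and only if the system has a bounded tame invariant.

More precisely, for each such invariant $S$ and each $\beta>\sup_{x\in S}\|x\|_2^2$, some repartition carries a computable PQL function with bound $\beta$. If $|\det A^i|<1$ for all $i$, this function can be taken to be the square of a piecewise linear gauge.
\end{theorem}
\begin{proof}
A feasible point of (PSD) gives the bounded semialgebraic invariant $\{L\leq\alpha\}$. Conversely, take $V$ and $R$ from Lemma~\ref{gauge}. An essential type with $\kappa>0$ would give a product of modes with determinant $\det e^{\tau_1M}=e^{\kappa\tau_1}>1$. So all essential types have exponent $-1$, and the gauge $V^*$ of Th.~\ref{normal} has a piecewise quadratic square. Choose $\delta$ with $R^2(1+\delta)^2\leq\beta(1-2\delta)^2$ and apply Prop.~\ref{sdp} to $RV^*/(1-2\delta)$.

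If all determinants have modulus below $1$, the second property in Prop.~\ref{infinite} excludes $\kappa=0$ as well. Then $V^*$ is piecewise linear.
\end{proof}
For these systems, the infimum of the bound $\beta$ over all repartitions is thus the infimum over all tame invariants. The first example of~\cite{adje} belongs to this class.

\begin{theorem}[Arbitrary modes]
\label{class}
Suppose that a planar PWL system has a bounded tame invariant. Then it has:
\begin{enumerate}
\item a piecewise affine Lyapunov function if and only if it has no recurrent W-curve;
\item a PQL function on some repartition, or equivalently a computable one, if and only if all its recurrent W-curves have exponent $-1$;
\item a piecewise polynomial Lyapunov function if and only if all its recurrent W-curves have negative rational exponents;
\item a bounded semialgebraic invariant if and only if all its recurrent W-curves have exponents in $\qq\setminus\{1\}$.
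\end{enumerate}
\end{theorem}
\begin{proof}
The conditions are necessary by Prop.~\ref{obstruction}. For sufficiency, take $V^*$ from Lemma~\ref{gauge} and Th.~\ref{normal}. Each of its nonflat pieces has the exponent of a recurrent W-curve. In case~1, $V^*$ is piecewise linear. In case~2, Prop.~\ref{sdp} applies to a multiple of $V^*$. In case~3, Eq.~\eqref{monomial} shows that $(V^*)^m$ is piecewise polynomial when $m$ is an even common multiple of the finitely many sums $p+q$. In case~4, the same equation shows that $V^*$ is semialgebraic, and we take a high sublevel set.
\end{proof}

\subsection{Modes with algebraic entries}
The constants in a program are rational. One may hope that this rules out the transcendental curves of Example~\ref{rotation}. Consider the following statement.
\begin{quote}
(FE) Let $\tau_1,\tau_2$ be independent reals. Let $\lambda_1,\lambda_2$ be independent complex numbers that are both real or are conjugate to each other. Then one of the four numbers $e^{\lambda_i\tau_j}$ is transcendental.
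\end{quote}
The four exponentials conjecture~\cite[Ch.~1]{wald} asserts this for all independent complex pairs. To our knowledge (FE) is open. It contains the classical assertion that $2^t$ and $3^t$ cannot both be rational for an irrational real $t$.

\begin{theorem}
\label{four}
Statement (FE) is equivalent to the following: every planar PWL system whose modes have algebraic entries, and which has a bounded tame invariant, has a bounded semialgebraic invariant.
\end{theorem}
\begin{proof}
Assume (FE), and let $V$ be a tame Lyapunov gauge of such a system. By Th.~\ref{normal} and Eq.~\eqref{monomial}, it suffices to show that each essential type has its exponent $r$ in $\qq\setminus\{1\}$. If $\kappa=0$, then $r=-1$. Otherwise $e^{\tau_1M}$ and $e^{\tau_2M}$ have algebraic entries for some independent $\tau_1,\tau_2$. Their eigenvalues $e^{\lambda_i\tau_j}$ are algebraic, so $r\in\qq$ by (FE).

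If $r=1$, then $M=\lambda I+J$ with $\lambda\neq0$ real, $J\neq0$ and $J^2=0$. From $e^{\tau_jM}=e^{\lambda\tau_j}(I+\tau_jJ)$, we see that $\tau_1J$ and $\tau_2J$ have algebraic entries. So $\tau_2/\tau_1$ is algebraic and irrational. The Gelfond--Schneider theorem~\cite[Ch.~1]{wald} states that $a^b$ is transcendental for algebraic $a\neq0,1$ and algebraic irrational $b$. This contradicts $e^{\lambda\tau_2}=(e^{\lambda\tau_1})^{\tau_2/\tau_1}$.

Conversely, take a counterexample to (FE). Let $M=\diag(\lambda_1,\lambda_2)$ in the real case, and let $M$ be the real matrix of multiplication by $\lambda_1$ on $\mathbb C$ in the conjugate case. We may replace $\tau_j$ by $|\tau_j|/m$ for a large integer $m$. Example~\ref{rotation}, with $v=(1,1)$, then gives a system with algebraic modes and cells that has a bounded tame invariant. Its recurrent W-curve has exponent $\lambda_1/\lambda_2\notin\qq$. By Prop.~\ref{obstruction}, it has no bounded semialgebraic invariant.
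\end{proof}

\section{Example}
\label{examples}
\subsection{Rational loops that need any given degree}
Let $X^0=[-1,1]^2$, and let $p,q$ be coprime nonzero integers with $n=p+q>0$. Consider
\[
f(x)=\begin{cases}
(2^px_1,\ 2^{-q}x_2)&\text{if }x_2\leq x_1<3^nx_2,\\
(3^{-p}x_1,\ 3^qx_2)&\text{if }3^nx_2\leq x_1<6^nx_2,\\
0&\text{otherwise.}
\end{cases}
\]
This is Example~\ref{rotation} with $M=\diag(p,-q)$, $v=(1,1)$, $\tau_1=\log2$ and $\tau_2=\log3$. The exponent is $-p/q$, and $x_1^qx_2^p$ is conserved on the first two cells.

For $p,q\geq1$, the function equal to $x_1^qx_2^p$ on these cells and to $\|x\|_\infty^n$ elsewhere is a Lyapunov function of degree $n$. By Prop.~\ref{obstruction}, no repartition allows a lower degree. For instance, the loop with assignments $(4x_1,x_2/2)$ and $(x_1/9,3x_2)$ has a piecewise cubic Lyapunov function, but (PSD) is infeasible on every repartition.

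For $(p,q)=(2,-1)$, the assignments are $(4x_1,2x_2)$ and $(x_1/9,x_2/3)$, and the exponent is $2$. No piecewise polynomial Lyapunov function exists, whatever the degree and the repartition. Yet $x_2^2/x_1$ is conserved, so there is a bounded invariant described by linear inequalities and one quadratic inequality.

These loops also show that Th.~\ref{area} does not extend to dimension three. Add a third coordinate, multiplied at each step by a constant so small that all determinants have modulus below $1$. A PQL function would restrict to one on the plane $x_3=0$.

\subsection{A bounded system without a bounded tame invariant}
In Th.~\ref{area}, the existence of a tame invariant cannot be weakened to boundedness. We use a contracted rotation; see~\cite{ln} for these maps. Fix an irrational $\theta\in(0,1)$. For $t\in[0,1]$, put
\[
\psi(t)=\sum_{k\geq1,\ \{k\theta\}\leq t}2^{-k},\qquad a=\psi(\theta).
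\]
This is a strictly increasing, right-continuous jump function with $\psi(0)=0$ and $\psi(1)=1$. Let $h:[0,1]\to[0,1]$ be the continuous nondecreasing function with $h\circ\psi=\mathrm{id}$. For $0\leq t<1$, rotating the arc $(0,t]$ by $\theta$ halves the sum of its jumps. Hence
\[
\psi(\{t+\theta\})=\psi(t)/2+a-\lfloor t+\theta\rfloor.
\]
At a jump, the same relation holds for the left limits. With $e=\lfloor\sigma/2+a\rfloor\in\{0,1\}$, we obtain $h(\sigma/2+a-e)=h(\sigma)+\theta-e$ for all $\sigma\in[0,1)$.

Let $c=4/3$. On the cone $0\leq x_2<x_1$, put $\sigma=x_2/x_1$ and define
\[
f(x)=c^{\theta-e}\big(x_1,\ x_2/2+(a-e)x_1\big).
\]
Let $f=0$ elsewhere. All determinants lie in $[0,8/9]$. The cone is mapped into itself and $U(x)=x_1c^{-h(\sigma)}$ is conserved on it, so the reachable values set is bounded.

Suppose that $V$ is a tame Lyapunov gauge. Let $K$ be the closure of $\psi([0,1))$, a Cantor set. The trajectory of $(1,0)$ has slopes $\psi(\{k\theta\})$, and every tail of this sequence is dense in $K$. Along it, $V/U$ decreases to a limit $m>0$. Therefore $V(1,\sigma)=mc^{-h(\sigma)}$ at every $\sigma\in K$ where $V(1,\cdot)$ is continuous.

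Take an open interval meeting $K$ on which $V(1,\cdot)$ is continuous, and is constant or strictly monotone. It contains two points of $K$ with different values of $h$. Between them lie the two ends of a jump of $\psi$, which have the same value of $h$. This is a contradiction, so by Lemma~\ref{gauge} there is no bounded tame invariant.

\section{Conclusion and Future Works}
For planar PWL systems whose modes do not expand area, repartitioning makes the semidefinite program of~\cite{adje} as strong as any method that produces tame invariants, both for proving boundedness and, up to an arbitrarily small loss, for bounding the norm. For other modes, recurrent W-curves determine which kind of function is needed.

The proof uses compactness. It gives no bound on the number of cells and no procedure to decide whether a suitable repartition exists. We also leave open the case of planar systems with affine offsets, and the form that Th.~\ref{normal} should take in higher dimension. Finally, our last example has irrational data. We do not know whether a bounded planar PWL system with rational data and $|\det A^i|<1$ always has a PQL function on some repartition.

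\section*{Appendix}
\begin{proof}[Proof of Prop.~\ref{sdp}]
Let $g(x)=\inf\{t>0\mid x\in tX^0\}$. Refine the fan so that it refines the cells of the system and $g$ is linear on each sector. The origin, the rays and the sectors form a repartition. On each cell $Y^i$, the function $V^2$ agrees with a quadratic form $L^i$, and $g$ agrees with a linear form $g^i$.

The closure of each nonempty $Y^i$ or $Y^{ij}$ is a closed sector, a closed ray or $\{0\}$. Any quadratic form $Q=ax_1^2+2bx_1x_2+cx_2^2$ that is nonnegative on such a cone is certified on it, as we check in adapted coordinates. On $\{x_1\geq0,x_2\geq0\}$, we have $a,c\geq0$ and $b+\sqrt{ac}\geq0$, and
\[
Q=(\sqrt a\,x_1-\sqrt c\,x_2)^2+2(b+\sqrt{ac})\,x_1x_2.
\]
On $\{x_1\geq0,x_2=0\}$, we have $a\geq0$, and the forms $\pm x_1x_2$ and $\pm x_2^2$ are products of nonnegative linear forms. On $\{0\}$, all linear forms are nonnegative.

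With $\alpha=\beta$, this certifies the first two conditions of Def.~\ref{pql}. For the third, $V^2\leq\beta g^2$ by homogeneity, and
\[
\beta-L^i=\big(\beta(g^i)^2-L^i\big)+\beta(1-g^i)(1+g^i).
\]
The first term is certified on $Y^i$, and $0\leq g^i\leq1$ on $Y^{i0}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{obstruction}]
Let $\Gamma$ be the compact arc, $(z_k)$ the trajectory, and $E\subseteq\Gamma$ the subset of the trajectory without isolated points. The curve is analytic and is not straight, because $Mv$ and $M^2v$ are linearly independent. So $\Gamma$ meets each line in a finite set.

We use the following observation. Let $L$ be a Lyapunov function, continuous at $tz_j$, where $t>0$ and $z_j\in E$. The sequence $(L(tz_k))_{k\geq j}$ is nonincreasing and has a subsequence converging to its first term. It is therefore constant.

(1) For each integer $t\geq1$, some point of $tE$ avoids the lines bounding the cells, so it is interior to a cell $Y^i$. By the observation, the polynomial $L^i$ takes the same value at infinitely many points of $t\Gamma$. By analyticity, it is constant on $t\Gamma$.

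Some index $i$ occurs for infinitely many $t$. The polynomial $L^i$ is not constant, since $L$ tends to infinity. The polynomial $\nabla L^i(x)\cdot Mx$ vanishes on infinitely many dilates of $\Gamma$, hence on the cone over $\Gamma$, hence identically. The operator $P\mapsto\nabla P\cdot Mx$ preserves the forms of degree $m$, and its eigenvalues on them are $q\lambda_1+p\lambda_2$ with $p,q\geq0$ and $p+q=m$. One of them must vanish, for some $1\leq m\leq n$. Since $M$ is invertible, $p,q\geq1$.

(2) Lemma~\ref{gauge} gives a semialgebraic Lyapunov gauge, which is continuous outside finitely many rays. By the observation, one of its level sets contains infinitely many points of $\Gamma$. This level set is semialgebraic with empty interior, so a nonzero polynomial vanishes on it, and hence on the whole W-curve.

If $r\notin\qq$, the curve is $(e^{\lambda_1s},e^{\lambda_2s})$ in suitable complex linear coordinates. If $r=1$, it is $(e^{\lambda s},se^{\lambda s})$ with $\lambda\neq0$. In both cases the monomials in the two coordinates are linearly independent functions of $s$, a contradiction.
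\end{proof}

\begin{proof}[Proof of Prop.~\ref{infinite}]
Take an orbit $(\zeta_k)$ in the neutral set. Its terms are distinct. After dropping finitely many, none is special, so none has a singular mode, and all lie in tight sectors. Let $z_k$ be the point with $V(z_k)=1$ on the base of $\zeta_k$. Then $z_{k+1}=f(z_k)$. The points $z_k$ are distinct, for otherwise there would be finitely many bases and finitely many germs.

By~\eqref{tight}, all $z_k$ have the same type. A sector of $\Fan_0$ with injective type contains at most one of them. After dropping finitely many more terms, they all lie in sectors of constant type. Let $C$ be one of the sectors visited. We may assume that its type is not flat. Let $\gamma(s)=e^{sM}v$ be its level curve, and write $z_k=\gamma(s_k)$ when $z_k\in C$.

(1) By minimality, the orbit returns to each neighbourhood of each $\zeta_k$. So the set of the $s_k$ has no isolated point. Its intersection with a bounded open interval around one of its points shows that $\gamma$ is recurrent.

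(2) Let $j<k$ be two times of visit to $C$, and let $B$ be the product of the modes used between them. By~\eqref{tight},
\[
B\gamma(s)=\gamma\big(s_k\pm(s-s_j)\big)\quad\text{for $s$ near $s_j$.}
\]
If $\kappa=0$, then $\det(\gamma,\dot\gamma)$ is a nonzero constant, so $\det B=\pm1$.

(3) Let $\kappa>0$. On each sector of $\Fan_0$ of this type, fix a parameter $s$, oriented so that the coefficient of $\dot\gamma$ in Eq.~\eqref{ode} is positive. Then each tight sector of this type acts on the parameter by a translation. Hence the sign above is $+$, and $B=e^{(s_k-s_j)M}$.

There are finitely many tight sectors, so the differences $s_k-s_j$ generate a finitely generated subgroup of $\rr$. By~(1) this subgroup is not discrete, so its rank is at least two. Some difference $\tau_1=s_k-s_j$ with $j<k$ is positive, since the terms of a strictly decreasing sequence are isolated. By the rank bound, another such difference $\tau_2$ is independent of $\tau_1$.
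\end{proof}

\begin{proof}[Proof of Prop.~\ref{finite}]
If $\xi$ is a ray, then $f^p$ multiplies its points by $\chi_p(\xi)=1$. Otherwise all germs of the orbit are one-sided, and all their modes are invertible. Their product $A$ preserves the base and the side of $\xi$. The ratio $V(x)/\|x\|_2$ has a positive limit along $\xi$, so the eigenvalue of $A$ on the base is $\chi_p(\xi)=1$.

In coordinates adapted to $\xi$, with $x_1$ scaled so that $V(x)/x_1\to1$, we therefore have $Ax=(x_1+bx_2,\mu x_2)$ with $\mu>0$. If $\mu\neq1$, a change of the second basis vector gives $b=0$. If $\mu=1$ and $b>0$, then $A$ maps a small sector at $\xi$ into itself and its orbits there are unbounded, which contradicts the existence of $V$. If $\mu=1$ and $b<0$, rescaling $x_2$ gives case (b). The case $\mu=1$, $b=0$ belongs to (a).

Finally, suppose that the orbit is disjoint from $[G]$ and contains no special germ. Then it lies in tight sectors of nonflat type. By~\eqref{tight}, the matrix $A$ maps the level curve near the base of $\xi$ into itself and preserves $|ds|$. It also fixes the base point and preserves the side. So it fixes an arc pointwise, and $A=I$. Hence every neutral set of kind (c) disjoint from $[G]$ contains a special germ. Distinct periodic orbits are disjoint, so there are finitely many such sets.
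\end{proof}
\end{document}
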